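# A SHORT PROOF OF THE DOCUMENT-COST LIMIT FOR COVERAGE-PROTECTED CONFORMAL RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A retrieval system can keep its running miss rate at or below a target by returning every candidate whenever it cannot afford another miss. Anonymous (2026) showed that this safeguard is asymptotically free if the threshold is trained on the outcomes of its own proposals. Almost surely, the threshold converges, the safeguard is used with vanishing frequency, and the average set size tends to the best feasible fixed-threshold cost. Their proof uses supermartingale convergence, a family of coupled comparison queues, exponential concentration and two strong laws. We prove the same theorem, under the same hypotheses, from one counting identity and one elementary convergence lemma. The identity, evaluated at the last protected query, replaces the entire queueing argument. The lemma gives both the threshold limit and the only law of large numbers needed. The proof is self-contained and uses no coupling, concentration inequality or martingale convergence theorem.

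## 1 INTRODUCTION

Every document that a retriever passes to a question-answering system must be processed, so returned sets should be small. They should also contain the correct document on a prescribed fraction of queries. Anonymous (2026) enforce that fraction after every query. Their method proposes a set by thresholding scores and replaces it with the full candidate pool when the miss budget is exhausted. It updates the threshold according to whether the proposal would have succeeded. Their main theorem says that, for i.i.d. queries, the long-run cost equals that of the best feasible fixed threshold.

The main difficulty is to show that full-pool returns become rare. In the limit, proposals spend the miss budget exactly as fast as it accrues, so no drift keeps the remaining budget away from zero. The original proof treats that budget as a queue. On an enlarged probability space, it compares the queue with slightly overloaded queues driven by independent misses. It analyzes those by concentration and then lets the overload tend to zero.

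We count misses directly. Let $\alpha$ be the permitted miss fraction, and suppose $N_t$ of the first $t$ queries are protected. Only the other $t-N_t$ queries can miss. Once the threshold converges, they produce $\alpha(t-N_t)+o(t)$ misses. If query $t$ is protected, however, the miss count must exceed $\alpha t-1$. Hence $N_t=o(t)$ along protected queries, and $N_t$ does not grow between them.

The proof has three parts.

- A pathwise inequality bounds the number of protected queries by the excess misses on unprotected ones (Proposition 1).
- One lemma on recursions with bounded steps handles both the threshold and running averages (Lemma 1 and Corollary 1).
- These give all three almost-sure limits of the original theorem (Theorem 1).

## 2 RELATED WORK

**The document-cost theorem.** The method and Theorem 1 are due to Anonymous (2026), whose proof is the only earlier one we know. We keep their final passage from proposal cost to returned cost. Their Appendix A.5 also sums misses over unprotected queries, to bound the protection frequency of a different update rule from *below*. Our observation is that the same sum, read at the last protected query, gives the *upper* bound that their main theorem needs.

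**Online conformal prediction with hard constraints.** The threshold recursion is that of Angelopoulos et al. (2024), whose Theorem 3 proves its convergence. Gui et al. (2026) override a baseline with full or empty sets to enforce two-sided coverage constraints. They bound expected disagreement with an oracle through a stability lemma and an analysis of independent Bernoulli errors. Liang et al. (2026) enforce such constraints with a barrier. Liu (2026) finds the optimal orders of excess set size under the miss budget used here, with other controllers and fully observed labels. We use none of these results.

**Conservative bandits.** Examining the budget at the last use of a default action is a familiar way to bound the number of such uses (Wu et al., 2016; Kazerouni et al., 2017). Proposition 1 applies that idea to full-pool returns.

**Stochastic approximation.** Lemma 1 is a special case of classical results (Robbins & Monro, 1951; Blum, 1954), and we claim no novelty for it. Its proof starts with the usual squared-distance calculation. It then combines summability with bounded increments, a device found in Alber et al. (1998), Bertsekas & Tsitsiklis (2000) and Mairal (2013, Lemmas A.5–A.6). Viewing a sample mean as a stochastic approximation is also standard; see, for example, Nguyen et al. (2026, Section 2.6).

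## 3 SETUP

We use the model and notation of Anonymous (2026).

### 3.1 Threshold sets and feedback

Query $t$ supplies data $Z_t$ and a candidate pool $\mathcal Y=\{1,\dots,K\}$ containing a hidden correct index $Y_t$. A fixed score $s(z,j)\in[0,1]$ defines the nested sets

$$
C(z,\tau)=\begin{cases}\varnothing,&\tau\le0,\\ \{j\in\mathcal Y:s(z,j)\le\tau\},&0<\tau<1,\\ \mathcal Y,&\tau\ge1.\end{cases}\tag{1}
$$

The learner returns a set $R_t\subseteq\mathcal Y$. It sees $Y_t$ if $Y_t\in R_t$, and otherwise learns only that it missed.

### 3.2 Misses and document cost

Fix $\alpha\in(0,1)$ and put $\phi=1-\alpha$. The miss count and average cost are

$$
M_t=\sum_{i=1}^t\mathbf 1\{Y_i\notin R_i\},\qquad \widehat J_T=\frac1T\sum_{t=1}^T|R_t|,
$$

with $M_0=0$. For a pair $(Z,Y)$ drawn from the query distribution, define

$$
h(\tau)=\mathbb P\{Y\in C(Z,\tau)\},\qquad g(\tau)=\mathbb E|C(Z,\tau)|,\qquad J^\star=\inf\{g(\tau):h(\tau)\ge\phi\}.
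$$

Both $h$ and $g$ are nondecreasing.

## 4 METHOD

The method of Anonymous (2026) has parameters $\tau_1\in\mathbb R$, $c>0$ and $\beta\in(1/2,1]$. At query $t$ it proposes $P_t=C(Z_t,\tau_t)$ and sets

$$
H_t=\mathbf 1\{M_{t-1}+1>\lfloor\alpha t\rfloor\},\qquad R_t=\begin{cases}\mathcal Y,&H_t=1,\\ P_t,&H_t=0.\end{cases}\tag{2}
$$

We call query $t$ *protected* if $H_t=1$, and write $N_t=\sum_{i=1}^tH_i$. The threshold update is

$$
\tau_{t+1}=\tau_t+\eta_t(\phi-B_t),\qquad B_t=\mathbf 1\{Y_t\in P_t\},\qquad \eta_t=ct^{-\beta}.\tag{3}
$$

The learner always knows $B_t$: either it returned $P_t$, or it returned $\mathcal Y$ and saw $Y_t$.

## 5 THEORY

We state the pathwise inequality first, then the convergence lemma, then the theorem.

### 5.1 Protected queries and bounded steps

Define the excess misses on unprotected queries by

$$
D_t=\sum_{i=1}^t(1-H_i)(\phi-B_i),\qquad D_0=0.\tag{4}
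$$

**Proposition 1 (Number of protected queries).** *Under rule (2), for every sequence of queries and proposals and every $T\ge1$,*

$$
\alpha N_T<1+\max_{0\le t\le T}D_t.\tag{5}
$$

See Appendix A.1 for the proof. In the next two statements, $(\mathcal F_t)_{t\ge0}$ is any filtration and $b$ is a finite constant.

**Lemma 1 (Convergence with bounded steps).** *Let $\gamma_t>0$ be deterministic, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Let $f:\mathbb R\to\mathbb R$ be nondecreasing, with $xf(x)>0$ for $x\ne0$. Suppose that $x_1$ is deterministic, each $\xi_t$ is $\mathcal F_t$-measurable, and*

$$
x_{t+1}=x_t-\gamma_t\xi_t,\qquad|\xi_t|\le b,\qquad\mathbb E[\xi_t\mid\mathcal F_{t-1}]=f(x_t).
$$

*Then $x_t\to0$ almost surely.*

The choice $\gamma_t=1/t$ and $f(x)=x$ yields a strong law.

**Corollary 1 (Running averages).** *Let $W_t$ be $\mathcal F_t$-measurable with $|W_t|\le b$. If $\mathbb E[W_t\mid\mathcal F_{t-1}]\to w$ almost surely, then $T^{-1}\sum_{t=1}^TW_t\to w$ almost surely.*

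Appendices A.2 and A.3 prove these two statements.

### 5.2 Document cost

**Stochastic conditions.** The hypotheses are those of the original theorem.

- **(A1)** The pairs $(Z_t,Y_t)$ are i.i.d.
- **(A2)** The function $F(u)=\mathbb P\{s(Z,Y)\le u\}$ is continuous at a point $\tau^\star$ with $F(\tau^\star)=\phi$. Moreover, $F(u)<\phi$ for $u<\tau^\star$ and $F(u)>\phi$ for $u>\tau^\star$.
- **(A3)** The function $g$ is continuous at $\tau^\star$.

**Theorem 1 (Document-cost limit; Anonymous, 2026, Theorem 1).** *Assume (A1)–(A3). For every $\tau_1\in\mathbb R$, $c>0$ and $\beta\in(1/2,1]$, the method (2)–(3) satisfies, almost surely,*

$$
\tau_t\to\tau^\star,\qquad\frac{N_T}{T}\to0,\qquad\widehat J_T\to g(\tau^\star)=J^\star.
$$

Lemma 1 gives the first limit. Corollary 1 then gives $D_t=o(t)$, which Proposition 1 turns into the second. Applying Corollary 1 to the proposal sizes leads to the third. Appendix A.4 supplies the details.

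## 6 COMPARISON OF PROOFS

Table 1 lists what each proof uses. The main saving is the protection-frequency step, which now involves only the process that the algorithm actually runs.

Table 1: **Ingredients of the two proofs.** The middle column summarizes Appendices A.2–A.4 of Anonymous (2026).

| Step | Original proof | This proof |
|---|---|---|
| Threshold limit | Squared-distance inequality and supermartingale convergence | The same inequality in expectation, and the last visit to an interval |
| Laws of large numbers | I.i.d. and martingale strong laws, both quoted | The case $\gamma_t=1/t$ of Lemma 1 |
| Protection frequency | Auxiliary uniforms; comparison queues for each overload and starting time; a suffix-maximum formula; Hoeffding's inequality; a union bound; Borel–Cantelli; both strong laws; monotone coupling | One identity at the last protected query, and one running average |
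| Returned cost | Average the proposal sizes and charge at most $K$ per protected query | Unchanged |

No work has been moved into citations. Beyond basic properties of conditional expectation, Appendix A uses only the interchange of expectation with a nonnegative series and the convergence of Cesàro means.

The argument also retains the generality of the original intermediate result. Its protection-frequency step needs only $\mathbb E[B_t\mid\mathcal F_{t-1}]\to\phi$, so it proves Lemma 1 of Anonymous (2026) for arbitrary proposals.

## 7 CONCLUSION

The document-cost theorem can be proved without analyzing the remaining budget as a stochastic process. At a protected query, the budget earned by all queries has been spent, up to rounding, by the unprotected ones alone. Those miss at asymptotic rate $\alpha$, so they must make up almost all queries. One lemma on bounded steps provides the limits that make this count rigorous.

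## A PROOFS

### A.1 Proof of Proposition 1

We count misses up to the last protected query.

*Proof.* Query $i$ is missed exactly when $H_i=0$ and $B_i=0$. Since $\phi-B_i=(1-B_i)-\alpha$, definition (4) reads

$$
D_t=M_t-\alpha(t-N_t).\tag{6}
$$

If $N_T=0$, then (5) holds because $D_0=0$. Otherwise let $r\le T$ be the last protected query. Then $M_r=M_{r-1}$, so by (2) the integer $M_r+1$ exceeds $\lfloor\alpha r\rfloor$ and therefore exceeds $\alpha r$. By (6),

$$
\alpha N_T=\alpha N_r=D_r+(\alpha r-M_r)<D_r+1.\qquad\square
$$

### A.2 Proof of Lemma 1

We show that the steps taken from outside any neighborhood of zero have finite total length.

*Proof.* Each $x_t$ is bounded and $\mathcal F_{t-1}$-measurable. Expanding the square gives

$$
\mathbb E[x_{t+1}^2]\le\mathbb E[x_t^2]-2\gamma_t\,\mathbb E[x_tf(x_t)]+b^2\gamma_t^2.
$$

Since $x_tf(x_t)\ge0$, summing over $t$ yields

$$
2\,\mathbb E\sum_t\gamma_tx_tf(x_t)\le x_1^2+b^2\sum_t\gamma_t^2<\infty.
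$$

Thus $\sum_t\gamma_tx_tf(x_t)$ is finite almost surely. Fix a path on which it is finite.

Let $\epsilon>0$ and $I=\{t:|x_t|>\epsilon\}$. For $t\in I$, monotonicity gives $x_tf(x_t)\ge\epsilon\min\{f(\epsilon),-f(-\epsilon)\}>0$. Hence $\sum_{t\in I}\gamma_t<\infty$. As $\sum_t\gamma_t=\infty$, infinitely many indices lie outside $I$.

For large $T$, let $r=r(T)$ be the last index outside $I$ with $r\le T$. Then

$$
|x_T|\le|x_r|+b\sum_{t=r}^{T-1}\gamma_t\le\epsilon+b\gamma_r+b\sum_{t\in I,\ t>r}\gamma_t.
$$

Since $r(T)\to\infty$, the last two terms tend to zero. So $\limsup_T|x_T|\le\epsilon$ for every $\epsilon>0$. $\square$

### A.3 Proof of Corollary 1

A centered running average obeys the recursion of Lemma 1.

*Proof.* Put $V_t=W_t-\mathbb E[W_t\mid\mathcal F_{t-1}]$, $x_1=0$ and $x_{t+1}=t^{-1}\sum_{i=1}^tV_i$. Then

$$
x_{t+1}=x_t-\tfrac1t(x_t-V_t),\qquad|x_t-V_t|\le4b,\qquad\mathbb E[x_t-V_t\mid\mathcal F_{t-1}]=x_t.
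$$

Lemma 1 gives $x_t\to0$ almost surely. The Cesàro means of $\mathbb E[W_t\mid\mathcal F_{t-1}]$ tend to $w$ almost surely, and adding the two limits proves the claim. $\square$

### A.4 Proof of Theorem 1

After checking the boundary convention in (1), we take the three limits in order.

*Proof.* Let $\mathcal F_t$ be generated by $(Z_i,Y_i)_{i\le t}$. Both $\tau_t$ and $H_t$ are $\mathcal F_{t-1}$-measurable, and (A1) gives

$$
\mathbb E[B_t\mid\mathcal F_{t-1}]=h(\tau_t),\qquad\mathbb E\big[|P_t|\,\big|\,\mathcal F_{t-1}\big]=g(\tau_t).\tag{7}
$$

The function $F$ vanishes on $(-\infty,0)$ and is continuous at $\tau^\star$ with value $\phi>0$. Hence $\tau^\star>0$. By (1), $h=0$ on $(-\infty,0]$ and $h=F$ on $(0,\infty)$. Therefore (A2) also holds with $h$ in place of $F$. In particular, the feasible thresholds form $[\tau^\star,\infty)$, and monotonicity of $g$ gives $J^\star=g(\tau^\star)$.

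**Threshold.** Since $1/2<\beta\le1$, we have $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. By (3) and (7), Lemma 1 applies with

$$
x_t=\tau_t-\tau^\star,\qquad\gamma_t=\eta_t,\qquad\xi_t=B_t-\phi,\qquad f(x)=h(\tau^\star+x)-\phi.
$$

Thus $\tau_t\to\tau^\star$ almost surely. By continuity, $h(\tau_t)\to\phi$ and $g(\tau_t)\to g(\tau^\star)$ almost surely.

**Protection frequency.** The $t$-th summand of (4) is bounded by one in absolute value. Its conditional mean is $(1-H_t)(\phi-h(\tau_t))$, which tends to zero almost surely. Corollary 1 gives $D_t/t\to0$ almost surely. On such a path, for each $\delta>0$ there is a finite $a$ with $D_t\le a+\delta t$ for all $t\ge0$. Proposition 1 then gives $\alpha N_T<1+a+\delta T$. Since $\delta$ is arbitrary, $N_T/T\to0$.

**Returned cost.** By (7) and Corollary 1, $T^{-1}\sum_{t=1}^T|P_t|\to g(\tau^\star)$ almost surely. Returns differ from proposals only on protected queries, so

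$$
0\le\widehat J_T-\frac1T\sum_{t=1}^T|P_t|\le\frac{KN_T}{T}\to0.
$$

Hence $\widehat J_T\to g(\tau^\star)=J^\star$ almost surely. $\square$
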